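\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par{\em Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title{Optimal rank and convergence estimates for sine-transform-based solvers for Riesz fractional nonlinear Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes the sine-transform-based preconditioner of Chen, Yang and Zhang for Riesz fractional nonlinear Schr\"odinger equations of order $1<\alpha<2$, discretized on a uniform grid with $M^d$ points and with bounded numerical solution. For $d=2$, they showed that the preconditioned matrix differs from a matrix with clustered spectrum by a low-rank term and a small-norm term. Their rank bound is of order $M^2$ when the time step $\Delta t$ and the tolerance are fixed. For $d\ge2$ and tolerances $\epsilon\ge M^{-\alpha}$, we prove that the least possible rank is $\frac{2d}{\pi^2\alpha}M^{d-1}(\ell^2+\Oh(\ell))$, with an explicit $\ell\le\log(\e+1/\epsilon)$, uniformly in $\alpha$ and in the mesh ratio. We deduce a bound for the number of outlying eigenvalues. For iteration parameter $1$ and small $\Delta t$, we prove that the iteration matrix contracts the maximum norm by the factor $\frac12+\Oh(\Delta t)$. This gives a GMRES convergence factor independent of the mesh size and of $\alpha$. Nevertheless, if $\Delta t$ and a small residual tolerance are fixed and the nonlinear coefficient vanishes at least linearly at a face of the domain, the iteration count of left-preconditioned GMRES for the worst right-hand side has exact order $\log M$.
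\end{abstract}

\section{Introduction}\label{intro}

The fractional Schr\"odinger equation arises when the Brownian paths in the Feynman integral are replaced by L\'evy flights \cite{Laskin}. Its spatial operator is nonlocal, so an implicit discretization produces a dense linear system at every time level. The cost of a simulation therefore depends largely on how well these systems can be preconditioned.

We are concerned with the Riesz fractional nonlinear Schr\"odinger equation
\begin{equation}\label{rfnse}
\imath u_t+\sum_{l=1}^d\frac{\partial^\alpha u}{\partial|x_l|^\alpha}+\rho|u|^2u=0,\qquad 1<\alpha<2,\quad \rho>0,
\end{equation}
on a cube, with zero Dirichlet data. A linearly implicit difference scheme \cite{WXY} with $M$ interior points per direction leads to systems $(D-\mu T+\imath I)\mathbf u=\mathbf b$. Here $D$ is nonnegative and diagonal, $T$ is a positive definite $d$-level Toeplitz matrix, and $\mu=\Delta t/h^\alpha$ is the mesh ratio.

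Several preconditioners for such systems are based on alternating splittings in the spirit of \cite{HSS}. Circulant versions were studied in \cite{ChengYang,ZYC}. Chen, Yang and Zhang \cite{CYZ} introduced the Toeplitz-based anti-symmetric and normal (TBAN) preconditioner $\mathcal F$ for the real block form $\mathcal R$ of the system, and a practical version $\widetilde{\mathcal F}$ that is inverted by sine transforms. The spectrum of $\mathcal F^{-1}\mathcal R$ lies in an explicit disc centered at $1$. Their main result \cite[Theorem 4.3]{CYZ} states that, for $d=2$, even $M$ and $\epsilon$ in a certain range,
\begin{equation}\label{old}
\widetilde{\mathcal F}^{-1}\mathcal R=\mathcal F^{-1}\mathcal R+\mathcal P+\mathcal Q,\qquad
\operatorname{rank}\mathcal P<8M\big\lceil(2\mu\theta_0/\epsilon)^{1/\alpha}\big\rceil,
\end{equation}
with $\|\mathcal P\|_2=\Oh(M^{1/2}\mu)$ and $\|\mathcal Q\|_2=\Oh(M^{1/2}\epsilon)$, where $\theta_0$ depends only on $\alpha$. When the mesh is refined with $\Delta t$ and $\epsilon$ fixed, this rank bound is proportional to the order $2M^2$ of the matrix. Moreover, the matrices are not normal, so \eqref{old} by itself bounds neither the number of outlying eigenvalues nor the GMRES residuals. The experiments of \cite{CYZ} show iteration counts that are essentially independent of $M$ and $\alpha$.

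More is known for fractional diffusion equations. Huang, Lin, Ng and Sun \cite{HLNS} proved that the sine-transform preconditioned Riesz matrix has its spectrum in $(1/2,3/2)$. Mesh-independent GMRES rates for variable coefficients were obtained in \cite{LinNg,She}. These results do not cover the splitting preconditioner above, and they do not measure the size of the cluster at $1$.

Low-rank structure has been studied mainly for one-level matrices. Toeplitz matrices with power-law entries can be approximated by a circulant plus a matrix of rank $\Oh(\log\epsilon^{-1}(\log\epsilon^{-1}+\log M))$; see \cite{TDT} and the references there. Off-diagonal blocks of fractional difference matrices have $\epsilon$-rank $\Oh(\log\epsilon^{-1}\log M)$ \cite{MMR}. Root-exponential decay of the eigenvalues of infinite Hankel matrices with power-law entries goes back to Widom \cite{Widom}. For multilevel matrices, circulant-like preconditioners cannot in general leave a bounded number of outliers \cite{ST}.

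In this paper, we determine the best possible rank in \eqref{old}, including its leading constant. Let $d\ge2$, let $\|D\|_2$ be bounded, and put $\gamma=\min\{1,\mu\}\sin(\pi\alpha/2)$. For $\epsilon\ge\gamma M^{-\alpha}$, a range which contains that of \cite{CYZ}, the least rank of $\mathcal P$ compatible with $\|\mathcal Q\|_2\le\epsilon$ is
\[
\frac{2d}{\pi^2\alpha}M^{d-1}\big(\ell^2+\Oh(\ell)\big),\qquad \ell=\log(\e+\gamma/\epsilon)
\]
(Theorem \ref{thm:rank}). There is no growth with $\mu$ and no factor $\log M$. We deduce that only $\Oh(M^{d-1}\ell^3)$ eigenvalues leave an enlarged TBAN disc (Theorem \ref{thm:outliers}). For iteration parameter $1$ and any $d\ge1$, we show that all eigenvalues lie within $q=\frac12+\Oh(\|D\|_2)$ of $1$, and that GMRES has convergence factor at most $q$ (Theorem \ref{thm:contraction}). For small $\Delta t$, this proves the independence of the convergence rate from $M$ and $\alpha$ that was reported in \cite{CYZ}. The iteration count, however, is not bounded uniformly over all right-hand sides. If $\Delta t$ is fixed and $D$ vanishes at least linearly at a face of the cube, left-preconditioned GMRES can stall for a constant multiple of $\log M$ steps (Theorem \ref{thm:stall}).

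Section \ref{discre} describes the linear systems and the preconditioners. Section \ref{precon} treats the optimal rank and the eigenvalue clustering. Section \ref{gmres} treats the convergence of GMRES, and Section \ref{clu} concludes.

\section{The discrete linear systems}\label{discre}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. Inequalities between vectors, and the modulus $|v|$ of a vector, are understood entrywise. The vector of ones is $\one$.

\subsection{The system matrix}

Let the domain be $[\mathrm a,\mathrm b]^d$, let $M\ge4$, and put $h=(\mathrm b-\mathrm a)/(M+1)$. We write
\[
s=\alpha/2,\qquad \beta=\sin\pi s,\qquad \gamma=\beta\min\{1,\mu\}.
\]
The fractional centered difference coefficients
\[
c_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(s-k+1)\Gamma(s+k+1)}
\]
are the Fourier coefficients of $f(\theta)=|2\sin(\theta/2)|^\alpha$ \cite{CD}. The reflection formula gives
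\begin{equation}\label{moment}
a_k:=-c_k=\frac\beta\pi\int_0^1x^{k-s-1}(1-x)^\alpha\dd x,\qquad k\ge1.
\end{equation}
Thus $(a_k)$ is positive, decreasing and convex. By Stirling's formula, with absolute constants,
\begin{equation}\label{decay}
c\beta k^{-1-\alpha}\le a_k\le C\beta k^{-1-\alpha},\qquad a_k-a_{k+1}\le C\beta k^{-2-\alpha},\qquad k\ge2.
\end{equation}
Also $c_0=2\sum_{k\ge1}a_k$ because $f(0)=0$, and $c_0\le2^s\le2$ by Jensen's inequality.

Let $T_0=[c_{i-j}]_{i,j=1}^M$. Its natural $\tau$-matrix approximation is $\tau_0=T_0+H_0$, where $-H_0$ is the Hankel correction:
\[
[H_0]_{ij}=\begin{cases}a_{M+1-m},&m\ge2,\\0,&m\le1,\end{cases}\qquad m=|i+j-M-1|.
\]
Grid vectors are indexed by $\bj\in\{1,\dots,M\}^d$. For an $M\times M$ matrix $Y$, let $Y^{(l)}$ be the Kronecker product that acts as $Y$ on the index $j_l$ and as the identity on the other indices. Put
\[
T=\sum_{l=1}^dT_0^{(l)},\qquad H=\sum_{l=1}^dH_0^{(l)},\qquad \tau=T+H.
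\]
In the scheme, $D=\rho\Delta t\operatorname{diag}(|u^n_{\bj}|^2)$, where $u^n$ is the solution at the preceding time level. We allow any nonnegative diagonal $D$ and write $\nu=\|D\|_2$. Thus $\nu=\Oh(\Delta t)$ when $u^n$ is bounded. After multiplication by $-\imath$, the system matrix is $R=I+\imath(\mu T-D)$.

\subsection{The preconditioners}

For an iteration parameter $\omega>0$, let $W=(\omega+1)I-\imath D$ and
\[
F=\frac1{2\omega}(\omega I+\imath\mu T)W,\qquad \widetilde F=\frac1{2\omega}(\omega I+\imath\mu\tau)W.
\]
The matrices $\mathcal R,\mathcal F,\widetilde{\mathcal F}$ of \cite{CYZ} are the real forms of $R,F,\widetilde F$. Here the real form of $Y+\imath Z$ is $\bigl[\begin{smallmatrix}Y&Z\\-Z&Y\end{smallmatrix}\bigr]$, and a real block vector $(z,y)$ is identified with $z-\imath y$. The real form is unitarily similar to $(Y+\imath Z)\oplus(Y-\imath Z)$. Passing to it therefore repeats each singular value twice and adjoins the conjugate eigenvalues.

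Define
\[
X=(\tau-\imath\omega\mu^{-1}I)^{-1}H,\qquad
L=(\omega I+\imath\mu T)^{-1}(\omega I-\imath\mu T)\big((\omega-1)I+\imath D\big)W^{-1}.
\]
From $2\omega R=(\omega I+\imath\mu T)W-(\omega I-\imath\mu T)((\omega-1)I+\imath D)$ we obtain
\begin{equation}\label{factor}
F^{-1}R=W^{-1}(I-L)W,\qquad \widetilde F^{-1}R=W^{-1}(I-X)(I-L)W.
\end{equation}
As in \cite[Theorem 3.1]{CYZ}, $L$ is a unitary matrix times a diagonal matrix, so that
\begin{equation}\label{sigma}
\|L\|_2\le\sigma:=\sqrt{\frac{(\omega-1)^2+\nu^2}{(\omega+1)^2+\nu^2}}<1.
\end{equation}

\section{Preconditioning}\label{precon}

By \eqref{factor}, the effect of replacing $F$ by $\widetilde F$ is governed by $X$. We denote the singular values of $Y$ by $\sv_1(Y)\ge\sv_2(Y)\ge\cdots$, and the number of those exceeding $t$ by $N(t;Y)$. We use the standard inequalities \cite[Section 3.3]{HJ}
\begin{equation}\label{kyfan}
N(t_1+t_2;Y_1+Y_2)\le N(t_1;Y_1)+N(t_2;Y_2),\qquad \sv_j(Y_1YY_2)\le\|Y_1\|_2\,\sv_j(Y)\,\|Y_2\|_2.
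\end{equation}

\subsection{The Hankel correction}

Firstly, we study $\tau_0$ and $H_0$. All constants in this subsection are absolute. The row-sum comparison in the next lemma is the one used in \cite[Lemma 4.3]{HLNS}.

\begin{lemma}\label{lem:tau}
\begin{enumerate}
\item[(i)] The sine transform diagonalizes $\tau_0$. The eigenvalue $\lambda_k$ of the $k$-th sine mode satisfies $(k/(M+1))^\alpha\le\lambda_k\le4$.
\item[(ii)] We have $H_0\one\le T_0\one$, and hence $H_0\one\le\frac12\tau_0\one$ and $H\one\le\frac12\tau\one$.
\item[(iii)] The entries of $\tau^{-1}$ are nonnegative, and $|(\tau-\imath\eta I)^{-1}v|\le\tau^{-1}|v|$ for every real $\eta$.
\end{enumerate}
In particular, $\|\tau^{-1}H\|_\infty\le\frac12$ and $\|X\|_\infty\le\frac12$.
\end{lemma}

\begin{proof}
Extend vectors to odd sequences of period $2(M+1)$. Then $\tau_0$ acts as convolution with the Fourier coefficients of
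\begin{equation}\label{fM}
f_M(\theta)=\sum_{|j|<M}c_j\e^{\imath j\theta}=2\sum_{1\le j<M}a_j(1-\cos j\theta)+2\sum_{j\ge M}a_j.
\end{equation}
Hence $\lambda_k=f_M(k\pi/(M+1))$. Since $f/2\le f_M\le2c_0$ and $f(\theta)\ge(2\theta/\pi)^\alpha$ on $[0,\pi]$, (i) follows. For (ii), note that
\begin{equation}\label{rowsum}
(T_0\one)_j=\sum_{k\ge j}a_k+\sum_{k\ge M+1-j}a_k,\qquad
(H_0\one)_j\le\sum_{k\ge j+1}a_k+\sum_{k\ge M+2-j}a_k.
\end{equation}

For $i\ne j$ we have $[H_0]_{ij}\le a_{|i-j|}$. Thus $\tau$ has nonpositive off-diagonal entries and positive row sums, so $\tau^{-1}$ is nonnegative. If $(\tau-\imath\eta I)y=v$, then the triangle inequality and $|\tau_{\bj\bj}-\imath\eta|\ge\tau_{\bj\bj}$ give $\tau|y|\le|v|$. This proves (iii). The last assertion follows from $\tau^{-1}H\one\le\frac12\one$.
\end{proof}

Each corner of $H_0$ is modeled by the infinite Hankel matrix $K=\beta^{-1}[a_{i+j}]_{i,j\ge1}$. The leading term in the next lemma is of the type found in \cite{Widom}. We give a proof because we need a remainder that is uniform in $\alpha$. The upper bound follows the choice of nodes of Ganelius \cite{Ganelius}. The lower bound uses the following theorem of Fisher and Micchelli \cite{FM}, in which $\mathbb H^p$ denotes the Hardy space of the unit disc. \emph{If $m$ is a finite positive measure on a compact subset of the open unit disc, then the Kolmogorov $n$-width of the unit ball of $\mathbb H^\infty$ in $L^2(m)$ is the infimum of $\|\Pi\|_{L^2(m)}$ over the Blaschke products $\Pi$ of degree at most $n$.}

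\begin{lemma}\label{lem:K}
The matrix $K$ is positive semi-definite, $\|K\|_2\le1$, and
\[
\Big|N(t;K)-\frac{\log^2(1/t)}{2\pi^2\alpha}\Big|\le C\big(1+\log(1/t)\big),\qquad 0<t\le1.
\]
\end{lemma}

\begin{proof}
Identify a square-summable sequence $v$ with $v(x)=\sum_jv_jx^{j-1}\in\mathbb H^2$. By \eqref{moment},
\[
v^*Kv=\int_0^1|v(x)|^2\dd m_0(x),\qquad \dd m_0=\pi^{-1}x^{1-s}(1-x)^\alpha\dd x.
\]
Hilbert's inequality $\int_0^1|v|^2\dd x\le\pi\|v\|_2^2$ gives $\|K\|_2\le1$. If $\Pi$ is a Blaschke product of degree $k$, then $\Pi\mathbb H^2$ has codimension $k$, and the same inequality gives
\begin{equation}\label{blaschke}
\sv_{k+1}(K)\le\max_{0\le x\le1}|\Pi(x)|^2(1-x)^\alpha.
\end{equation}
Put $x=\tanh(\xi/2)$, so that $\e^{-\xi}\le1-x\le2\e^{-\xi}$ for $\xi\ge0$. Let
\[
g(\xi)=\log\coth(|\xi|/2)=2\sum_{j\ge1\text{ odd}}j^{-1}\e^{-j|\xi|}.
\]
Then $\int_{\mathbb R}g=\pi^2/2$. On $(0,\infty)$, the function $g$ is convex and decreasing, $-g'(\xi)\le1/\xi$, and $g(\xi+y)\le\e^{-y}g(\xi)$ for $y\ge0$. The Blaschke factor with zero $(1-\zeta)/(1+\zeta)$, $\operatorname{Re}\zeta>0$, has modulus
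\begin{equation}\label{onefactor}
\frac{|\e^{-\xi}-\zeta|}{|\e^{-\xi}+\bar\zeta|}\ge\e^{-g(\xi+\log|\zeta|)},
\end{equation}
with equality for real $\zeta$. Fix $n\ge1$, and put $\kappa=\alpha/\pi^2$, $y_k=\sqrt{2k/\kappa}$ and $U=y_n$. Then $\alpha U=\pi\sqrt{2\alpha n}$.

\emph{Upper bound.} Let $\Pi$ have zeros at $\xi=U-y_k$, $0\le k\le n$, and $\lceil\kappa(U+1)\rceil$ further zeros at $\xi=0$. Its degree is at most $n+C\sqrt n$. Let $y=U-\xi\in[0,U]$ be different from the nodes $y_k$.

On a cell $[y_k,y_{k+1}]$ not containing $y$, the mean of $g(y-\cdot)$ is at most the average of its two endpoint values, by convexity. On the cell containing $y$, of length $2r$, the mean exceeds that average by at most
\[
\frac1r\int_0^r\big(g(z)-g(r)\big)\dd z\le\frac1r\int_0^r\log(r/z)\dd z=1.
\]
Moreover, $(y_{k+1}-y_k)^{-1}=\kappa(y_k+y_{k+1})/2\ge\kappa(z-y_1/2)$ for $z\in[y_k,y_{k+1}]$. Summation over the cells gives
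\begin{align*}
\sum_{k=0}^ng(y-y_k)&\ge\kappa\int_0^Uz\,g(y-z)\dd z-C\\
&\ge\frac{\alpha y}2-\kappa\int_U^\infty z\,g(z-y)\dd z-C
\ge\frac{\alpha y}2-\kappa(U+1)g(U-y)-C.
\end{align*}
The zeros at $\xi=0$ compensate for the term $\kappa(U+1)g(U-y)$. Hence $|\Pi|^2\le C\e^{-\alpha(U-\xi)}$ for $0\le\xi\le U$, and this is trivially true for $\xi>U$. By \eqref{blaschke},
\begin{equation}\label{Kupper}
N\big(C\e^{-\pi\sqrt{2\alpha n}};K\big)\le n+C\sqrt n.
\end{equation}

\emph{Lower bound.} Let $\phi(x)=(1-rx)^{-1/2}$ with $r=1-\e^{-U}$. Then $\|\phi\|_{\mathbb H^2}^2\le1+\sum_{k\ge1}r^k/k=1+U\le2U$. On the interval $1\le\xi\le U+1$ we have $1-rx\le5\e^{-\xi}$ and $\dd x\ge\frac12\e^{-\xi}\dd\xi$, so $|\phi|^2\dd m_0\ge c\,\e^{-\alpha\xi}\dd\xi$.

The number $\sv_{n+1}(K)^{1/2}$ is the $n$-width of the unit ball of $\mathbb H^2$ in $L^2(m_0)$. This ball contains $(2U)^{-1/2}\phi$ times the unit ball of $\mathbb H^\infty$. Apply the Fisher--Micchelli theorem to the restriction of $|\phi|^2m_0$ to the above interval. By Jensen's inequality and \eqref{onefactor},
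\[
\sv_{n+1}(K)\ge\inf_{\deg\Pi\le n}\frac cU\int_1^{U+1}|\Pi|^2\e^{-\alpha\xi}\dd\xi
\ge c\exp\Big(-\frac{n\pi^2}U-\frac{\alpha U}2\Big)=c\,\e^{-\pi\sqrt{2\alpha n}}.
\]
This bound and \eqref{Kupper} hold for all $n\ge1$, which proves the lemma.
\end{proof}

Let $K_M$ be the leading $M\times M$ section of $K$, and let $J$ be the reversal matrix.

\begin{lemma}\label{lem:H}
We have $\beta^{-1}H_0=K_M+JK_MJ-E-E'$, where
\[
\sv_j(E)\le CM^{-\alpha}j^{-2},\qquad \|E'\|_2\le CM^{-1-\alpha}.
\]
All eigenvalues of $\beta^{-1}H_0$ are at least $-CM^{-\alpha}$. For every $t>0$, at least $2N(t+CM^{-\alpha};K)$ of them exceed $t$.
\end{lemma}

\begin{proof}
With $m=|i+j-M-1|$, the entries of $\beta(K_M+JK_MJ)$ are $a_{M+1-m}+a_{M+1+m}$. Take $E_{ij}=\beta^{-1}a_{M+1+m}$. Then $E'$ is supported on three anti-diagonals and has entries of size $\Oh(M^{-1-\alpha})$, which bounds its norm.

The matrix $EJ$ is a section of the circulant of order $2M$ generated by $e_m=\beta^{-1}a_{M+1+|m|}$, $-M<m\le M$. The periodic second differences of $(e_m)$ have sum zero. They are nonnegative except at $m=0$, so their absolute values have sum $4(e_0-e_1)\le CM^{-2-\alpha}$. Consequently, the eigenvalues $\hat e_k$ of the circulant, $-M<k\le M$, satisfy
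\[
\sin^2\Big(\frac{\pi k}{2M}\Big)|\hat e_k|\le CM^{-2-\alpha},\qquad |\hat e_0|\le CM^{-\alpha}.
\]
Thus $|\hat e_k|\le CM^{-\alpha}(1+|k|)^{-2}$, which gives the bound for $\sv_j(E)$.

Finally, set to zero all entries of $K$ outside its leading block of order $\lfloor M/2\rfloor$. The deleted part is symmetric with row sums $\Oh(M^{-\alpha})$, so its norm is $\Oh(M^{-\alpha})$. Hence $\beta^{-1}H_0$ is within $CM^{-\alpha}$ of a block diagonal matrix made of this positive semi-definite block, its reversal, and a zero if $M$ is odd. The eigenvalue assertions follow from the min--max principle.
\end{proof}

\subsection{The optimal rank and the eigenvalue clustering}

Secondly, we count the singular values of $X$. The term $H_0^{(l)}$ commutes with the sine transforms in the other directions, and their eigenvalues bound the resolvent in $X$ independently of $\mu$. This is the reason for assuming $d\ge2$.

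\begin{lemma}\label{lem:X}
Let $d\ge2$, $0<\delta_0\le1$, $\delta\ge\delta_0M^{-\alpha}$ and $\ell=\log(\e+1/\delta)$. Then
\begin{equation}\label{countX}
\Big|N(\gamma\delta;X)-\frac d{\pi^2\alpha}M^{d-1}\ell^2\Big|\le CM^{d-1}\ell.
\end{equation}
Moreover, $N(\gamma\delta;X)\le CM^{d-1}\delta^{-1/4}$ for $\delta\ge1$. The constants depend only on $d$, $\omega$ and $\delta_0$.
\end{lemma}

\begin{proof}
Put $Z=\max\{1,\mu^{-1}\}(\tau-\imath\omega\mu^{-1}I)^{-1}$. By Lemma \ref{lem:H},
\[
\gamma^{-1}X=\sum_{l=1}^dZ\,(K_M+JK_MJ-E-E')^{(l)}.
\]
By \eqref{kyfan}, $N(\gamma\delta;X)$ is at most the sum of the $4d$ numbers $N(\delta/(4d);ZY^{(l)})$, where $Y$ is one of $K_M$, $JK_MJ$, $E$, $E'$. The eigenvalue of $Z$ for the sine mode $(k_1,\dots,k_d)$ has modulus at most
\begin{equation}\label{Zbound}
C\big(M/\max_lk_l\big)^\alpha.
\end{equation}
This follows from Lemma \ref{lem:tau}(i) if $\mu\ge1$, and from $\|Z\|_2\le1/\omega$ if $\mu<1$.

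After sine transforms in all directions except the $l$-th, $ZY^{(l)}$ is block diagonal with $M^{d-1}$ blocks. Fix one of the transformed directions, and let $k$ be its frequency. By \eqref{Zbound}, each block is a matrix of norm at most $C(M/k)^\alpha$ times $Y$. Therefore
\begin{equation}\label{blocks}
N\big(\delta/(4d);ZY^{(l)}\big)\le M^{d-2}\sum_{k=1}^MN\big(c\delta(k/M)^\alpha;Y\big).
\end{equation}
There are three kinds of terms.
\begin{itemize}
\item For $Y=K_M$ or $JK_MJ$, Lemma \ref{lem:K} bounds the $k$-th summand by $(\ell+C+2\log(M/k))^2/(2\pi^2\alpha)$. Since $\sum_{k\le M}\log^j(M/k)\le j!\,M$, the right side of \eqref{blocks} is at most $M^{d-1}(\ell^2/(2\pi^2\alpha)+C\ell)$. There are $2d$ such terms.
\item For $Y=E$, the $k$-th summand is at most $(k_*/k)^{\alpha/2}$, where $k_*=C\delta^{-1/\alpha}\le CM$. It is an integer, so it vanishes for $k>k_*$. The sum is at most $\sum_{k\le k_*}k_*/k\le CM\ell$.
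\item For $Y=E'$, we use \eqref{Zbound} directly:
\[
N\big(\delta/(4d);ZY^{(l)}\big)\le N(c\delta M^{1+\alpha};Z)\le C(\delta M)^{-d/\alpha}\le CM^{d(1-1/\alpha)}\le CM^{d-1}.
\]
The last step uses $d(1-1/\alpha)\le d/2\le d-1$.
\end{itemize}
This proves the upper bound in \eqref{countX}. For $\delta\ge C$, the terms of the last two kinds vanish. Lemma \ref{lem:K} gives $N(t;K)\le Ct^{-1/4}$ for all $t>0$, and $\sum_{k\le M}(M/k)^{1/2}\le2M$. Thus \eqref{blocks} yields the second assertion for $\delta\ge C$. For $1\le\delta\le C$, it follows from the upper bound just proved.

For the lower bound, note that $\beta^{-1}H=Z^{-1}\gamma^{-1}X$ and $\|Z^{-1}\|_2\le4d+\omega$. Hence
\[
N(\gamma\delta;X)\ge N\big((4d+\omega)\delta;\beta^{-1}H\big).
\]
The eigenvalues of $\beta^{-1}H$ are the sums of $d$ eigenvalues of $\beta^{-1}H_0$. Put $m=2N(C_1\delta;K)$, with $C_1$ sufficiently large. By Lemma \ref{lem:H} and $M^{-\alpha}\le\delta/\delta_0$, every such sum containing one of the $m$ largest eigenvalues exceeds $(4d+\omega)\delta$. The number of these sums is
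\[
M^d-(M-m)^d\ge dmM^{d-1}-d^2m^2M^{d-2}.
\]
Lemma \ref{lem:K} gives $m\ge\ell^2/(\pi^2\alpha)-C\ell$ and $m^2\le C\log^4M\le CM$. This completes the proof.
\end{proof}

Finally, we return to the preconditioned system matrix. The following theorem is our main result.

\begin{theorem}\label{thm:rank}
Let $d\ge2$, $1<\alpha<2$, $M\ge4$, $\mu>0$, $\omega>0$ and $\nu\le\bar\nu$. Let $\epsilon\ge\gamma M^{-\alpha}$ and $\ell=\log(\e+\gamma/\epsilon)$. Denote by $r(\epsilon)$ the least rank of $\mathcal P$ among all real decompositions
\[
\widetilde{\mathcal F}^{-1}\mathcal R=\mathcal F^{-1}\mathcal R+\mathcal P+\mathcal Q,\qquad \|\mathcal Q\|_2\le\epsilon.
\]
Then
\[
\Big|r(\epsilon)-\frac{2d}{\pi^2\alpha}M^{d-1}\ell^2\Big|\le CM^{d-1}\ell,
\]
and the least rank is attained with $\|\mathcal P\|_2\le C\min\{\mu,\mu^{1/2}\}$. The constant $C$ depends only on $d$, $\omega$ and $\bar\nu$.
\end{theorem}

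\begin{proof}
By \eqref{factor}, $\widetilde{\mathcal F}^{-1}\mathcal R-\mathcal F^{-1}\mathcal R$ is the real form of $Y=-W^{-1}X(I-L)W$. A truncated singular value decomposition is optimal. It gives $r(\epsilon)=2N(\epsilon;Y)$ and $\|\mathcal P\|_2\le\|Y\|_2$. Since $\|W\|_2\|W^{-1}\|_2\le1+\bar\nu$, \eqref{sigma} and \eqref{kyfan} imply
\[
\frac{1-\sigma}{1+\bar\nu}\,\sv_j(X)\le\sv_j(Y)\le2(1+\bar\nu)\,\sv_j(X).
\]
Here $1-\sigma$ is bounded below in terms of $\omega$ and $\bar\nu$. Multiplying $\epsilon$ by a constant changes $\ell$ by $\Oh(1)$, so Lemma \ref{lem:X} gives the estimate of $r(\epsilon)$.

The symmetric matrix $\tau^{-1/2}H\tau^{-1/2}$ is similar to $\tau^{-1}H$, so its norm is at most $\frac12$ by Lemma \ref{lem:tau}. Since $\|\tau\|_2\le4d$, it follows that
\[
\|X\|_2\le\sqrt d\,\max_{0\le\lambda\le4d}\Big(\frac{\lambda}{\lambda^2+\omega^2\mu^{-2}}\Big)^{1/2}
\le\min\Big\{\frac{2d\mu}\omega,\sqrt{\frac{d\mu}{2\omega}}\Big\}.
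\]
This bounds $\|\mathcal P\|_2$.
\end{proof}

\begin{remark}
In \cite{CYZ} it is assumed that $\epsilon>2^{2\alpha+1}\theta_0\mu M^{-\alpha}$, where $\theta_0=\sqrt2\,\e^{13/12}\Gamma(\alpha)\beta/\pi$. This implies $\epsilon\ge\gamma M^{-\alpha}$. For $d=2$, Theorem \ref{thm:rank} replaces the factor $(\mu/\epsilon)^{1/\alpha}$ in the rank by a factor at most $\log^2(\e+1/\epsilon)$, and it removes $M^{1/2}$ from both norm estimates.
\end{remark}

To count eigenvalues of a non-normal matrix, we need the singular values of $X$ at all levels above $\epsilon$. Lemma \ref{lem:X} provides them.

\begin{theorem}\label{thm:outliers}
Under the assumptions of Theorem \ref{thm:rank}, let $\varrho>1$. Then at most $CM^{d-1}\ell^3/\log\varrho$ eigenvalues of $\widetilde{\mathcal F}^{-1}\mathcal R$, counted with algebraic multiplicity, lie outside the disc $|z-1|\le\varrho(\sigma+\epsilon)$. The constant depends only on $d$ and $\omega$.
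\end{theorem}

\begin{proof}
By \eqref{factor}, $I-\widetilde F^{-1}R$ is similar to $L+X(I-L)$, whose $j$-th singular value is at most $\sigma+2\sv_j(X)$. Suppose that $m$ of its eigenvalues have modulus greater than $\varrho(\sigma+\epsilon)$. By Weyl's inequality \cite[Section 3.3]{HJ}, the product of their moduli is at most the product of the $m$ largest singular values. Hence
\[
m\log\varrho\le\sum_{j\le m}\log\frac{\sigma+2\sv_j(X)}{\sigma+\epsilon}
\le\sum_j\log\max\Big\{1,\frac{2\sv_j(X)}\epsilon\Big\}=\int_{\epsilon/2}^\infty N(t;X)\frac{\dd t}t.
\]
By Lemma \ref{lem:X}, the part $t\le\gamma$ of the integral is at most $CM^{d-1}\ell^3$, and the part $t>\gamma$ is at most $CM^{d-1}$. Passing to the real form doubles the count.
\end{proof}

\begin{remark}
Let $\omega=1$ and let $u^n$ be bounded, so that $\sigma\le\nu/2=\Oh(\Delta t)$. The choice $\epsilon=2\Delta t(\mathrm b-\mathrm a)^{-\alpha}$ is admissible for every $M$. Thus, for $d\ge2$ and any mesh ratio, all but $\Oh(M^{d-1}\log^3(\e+1/\Delta t))$ of the $2M^d$ eigenvalues lie within $\Oh(\Delta t)$ of $1$. This is a quantitative form of the clustering described in \cite[Remark 4.2]{CYZ}.
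\end{remark}

\section{The preconditioned GMRES method}\label{gmres}

In this section $d\ge1$, $\omega=1$ and $A=\widetilde F^{-1}R$. We apply GMRES without restart to a system with matrix $\widetilde{\mathcal F}^{-1}\mathcal R$, and regard its residuals $r_k$ as complex vectors. Thus
\begin{equation}\label{minres}
\|r_k\|_2=\min\big\{\|\phi(A)r_0\|_2:\ \phi\text{ a real polynomial},\ \deg\phi\le k,\ \phi(0)=1\big\}.
\end{equation}
The results below also hold if complex polynomials are allowed. With $V=(I+\imath\mu\tau)^{-1}$, we have
\begin{equation}\label{Aform}
A=(I-\tfrac\imath2D)^{-1}(I-X-\imath VD).
\end{equation}

\subsection{A uniform convergence factor}

We work in the maximum norm, in which $X$ is a contraction and no smoothness of $D$ is needed. It remains to bound $V$.

\begin{lemma}\label{lem:V}
We have $\|V\|_\infty\le C$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
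Let $\|\cdot\|_{\rm w}$ be the sum of the moduli of the Fourier coefficients; this norm is submultiplicative. By the convolution representation in Lemma \ref{lem:tau}, $\|\phi(\tau_0)\|_\infty\le\|\phi\circ f_M\|_{\rm w}$ for entire $\phi$. Define $t_0$ by $t_0^{-1}=2\sum_{k\ge M}a_k=f_M(0)=\|f_M-f\|_{\rm w}$. The functions $c_0-f$ and $c_0-f_M$ have nonnegative Fourier coefficients. Hence, for $t\ge0$,
\[
\|\e^{-tf}\|_{\rm w}=1,\qquad \|\e^{-tf_M}\|_{\rm w}=\e^{-t/t_0}.
\]

We claim that $g_t=tf\e^{-tf}$ satisfies $\|g_t\|_{\rm w}\le C$ with an absolute constant. For $t\le1$, this follows from $\|f\|_{\rm w}\le4$. For $t>1$, put $n=t^{1/\alpha}$. On $[-\pi,\pi]$ we have $(2|\theta|/\pi)^\alpha\le f\le|\theta|^\alpha$ and $|f'|\le2|\theta|^{\alpha-1}$. Rescaling $\theta$ by $n$ gives $\|g_t\|_{L^2}^2\le C/n$ and $\|g_t'\|_{L^2}^2\le Cn$. Splitting the Fourier series at frequency $n$ and using the Cauchy--Schwarz inequality, we get
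\[
\|g_t\|_{\rm w}\le C\big(n^{1/2}\|g_t\|_{L^2}+n^{-1/2}\|g_t'\|_{L^2}\big)\le C.
\]
For $t\le t_0$, the identity
\[
tf_M\e^{-tf_M}=\big(g_t+t(f_M-f)\e^{-tf}\big)\e^{-t(f_M-f)}
\]
now gives $\|tf_M\e^{-tf_M}\|_{\rm w}\le C$. For $t>t_0$, factoring out $\e^{-(t-t_0)f_M}$ bounds this norm by $C(t/t_0)\e^{1-t/t_0}\le C$.

The matrix $S(t)=\e^{-t\mu\tau}$ is the Kronecker product of $d$ copies of $\e^{-t\mu\tau_0}$. Hence
\[
\|S(t)\|_\infty\le1,\qquad \|S'(t)\|_\infty\le Cd/t,\qquad \|S''(t)\|_\infty=\|S'(t/2)^2\|_\infty\le Cd^2/t^2.
\]
Finally, $V=-\imath\int_0^\infty\e^{\imath t}S(t)\dd t$. The integral over $[0,1]$ has norm at most $1$. Two integrations by parts bound the rest by $\|S(1)\|_\infty+\|S'(1)\|_\infty+\int_1^\infty\|S''(t)\|_\infty\dd t\le Cd^2$.
\end{proof}

\begin{theorem}\label{thm:contraction}
Let $d\ge1$ and $\omega=1$. There is a constant $C_d$, depending only on $d$, such that for all $1<\alpha<2$, $M\ge4$, $\mu>0$ and nonnegative diagonal $D$,
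\[
\|I-A\|_\infty\le q:=\tfrac12+C_d\nu.
\]
Consequently, all eigenvalues of $\widetilde{\mathcal F}^{-1}\mathcal R$ lie in the disc $|z-1|\le q$, and
\begin{equation}\label{gmresbound}
M^{-d/2}\|r_k\|_2\le q^k\|r_0\|_\infty,\qquad k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{Aform},
\[
I-A=(I-\tfrac\imath2D)^{-1}\big(X+\imath(V-\tfrac12I)D\big).
\]
The first factor has maximum norm at most $1$, so Lemmas \ref{lem:tau} and \ref{lem:V} give the norm bound. For \eqref{gmresbound}, take $\phi(z)=(1-z)^k$ in \eqref{minres}.
\end{proof}

\begin{remark}\label{rem:count}
Suppose that $\rho\Delta t\|u^n\|_\infty^2\le1/(4C_d)$, so that $q\le3/4$. This restriction involves neither $h$ nor $\alpha$. With zero initial guess, $\|r_0\|_\infty\le2\|\mathbf u\|_\infty$, so the root mean square of $r_k$ is at most $2q^k\|\mathbf u\|_\infty$ on every mesh. The relative residual is at most $\varepsilon$ as soon as
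\begin{equation}\label{count}
k\ge\frac1{\log(1/q)}\Big(\log\frac1\varepsilon+\log\frac{M^{d/2}\|r_0\|_\infty}{\|r_0\|_2}\Big).
\end{equation}
This count is independent of the mesh whenever the maximum and the root mean square of $r_0$ are comparable. In general, the second logarithm is at most $\frac d2\log M$.
\end{remark}

\subsection{The worst right-hand side}

We now show that a term of order $\log M$ cannot be avoided. Assume that, for some fixed $\Lambda$,
\begin{equation}\label{regime}
\mu^{-1}\le\Lambda M^{-\alpha},\qquad 0\le D_{\bj\bj}\le\Lambda j_1/M.
\end{equation}
This holds under mesh refinement with $\Delta t$ fixed, provided that $|u^n|^2$ is bounded by a constant times the distance to the face $x_1=\mathrm a$. In this subsection, constants may depend on $d$, $\alpha$ and $\Lambda$. Since $\frac12<s<1$, we can fix exponents $b$ and $p$ with
\begin{equation}\label{exponents}
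s<b<\min\{1,\alpha-\tfrac12\},\qquad 0<1+b-\alpha<p<2-\alpha.
\end{equation}
By \eqref{decay} and \eqref{rowsum},
\begin{equation}\label{tauone}
cj^{-\alpha}\le(\tau_0\one)_j\le C\big(j^{-\alpha}+(M+1-j)^{-\alpha}\big).
\end{equation}

The argument rests on a discrete form of the classical fact that $x_+^{s}$ is annihilated by the fractional Laplacian on the half-line. This produces approximate left eigenvectors of $A$ for all $\lambda$ in a small disc around $0$. A residual polynomial cannot be small on the boundary of such a disc.

Let $T_\infty=[c_{i-j}]_{i,j\ge1}$, $H_\infty=\beta K$ and $\tau_\infty=T_\infty+H_\infty$. A sequence $(u_j)_{j\ge1}$, extended by zero, is said to have \emph{order} $t$ if its backward differences satisfy $|\nabla^mu_j|\le Cj^{t-m}$ for $m=0,1,2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$, and write $\tilde u=(\chi(j/M)u_j)_{j=1}^M$.

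\begin{lemma}\label{lem:cut}
If $u$ has order $t\in(-1,1)$, then, uniformly for $1\le j\le M$,
\[
(T_0\tilde u)_j=(T_\infty u)_j+\Oh(M^{t-\alpha}),\qquad (H_0\tilde u)_j=(H_\infty u)_j+\Oh(M^{t-\alpha}).
\]
If $\varphi_j=\varphi(j/M)$ for a fixed $\varphi\in C_c^\infty(\frac14,\frac12)$, then the entries of $T_0\varphi$ and $H_0\varphi$ are $\Oh(M^{-\alpha})$.
\end{lemma}

\begin{proof}
The sequence $y_j=(1-\chi(j/M))u_j$ vanishes for $j\le M/4$. It satisfies $|y_j|\le Cj^t$ and $|\nabla^2y_j|\le CM^{t-2}$. In the sum
\[
(T_\infty y)_j=-\sum_{k\ge1}a_k(y_{j+k}-2y_j+y_{j-k}),
\]
the bracket is $\Oh(k^2M^{t-2})$ for $k\le M$ and $\Oh(k^t+M^t)$ for $k>M$. Thus $(T_\infty y)_j=\Oh(M^{t-\alpha})$, which is the first assertion.

Next, $|(H_\infty y)_j|\le C\sum_{k>M/4}k^{t-1-\alpha}\le CM^{t-\alpha}$. In the columns $k\le M/2$, the entries of $H_0$ and $H_\infty$ differ by $\Oh(M^{-1-\alpha})$, and $\|\tilde u\|_1\le CM^{1+t}$. This gives the second assertion. The same estimates with $y=\varphi$ and $t=0$ give the last one.
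\end{proof}

Define the weighted norm $\|y\|_{(p)}=\max_{\bj}j_1^{\,p}|y_{\bj}|$.

\begin{lemma}\label{lem:weight}
Under \eqref{regime}, every vector $y$ satisfies
\[
\|(A-I+X)y\|_\infty\le CM^{-p}\|y\|_{(p)},\qquad \|Ay\|_{(p)}\le C\|y\|_{(p)}.
\]
\end{lemma}

\begin{proof}
For $0<t<2$, let $f^{[t]}$ and $a_k^{[t]}$ be $f$ and $a_k$ with $\alpha$ replaced by $t$. Formula \eqref{moment} remains valid. It shows that $u_j=ja_j^{[p]}$ has order $-p$ and that $u_j\ge cj^{-p}$. Comparing Fourier coefficients in the identity $f\cdot(f^{[p]})'=\frac p{p+\alpha}(f^{[p+\alpha]})'$ between integrable odd functions, we get
\[
(\tau_\infty u)_j=\frac p{p+\alpha}\,ja_j^{[p+\alpha]}\ge cj^{-p-\alpha}.
\]
Here we used $p+\alpha<2$. Since $p<1$, we also have $(H_\infty u)_j\le C\sum_k(j+k)^{-1-\alpha}k^{-p}\le Cj^{-p-\alpha}$. By Lemma \ref{lem:cut}, there is a constant $C_1\ge1$ such that
\[
(C_1\tau_0-H_0)\tilde u\ge-CM^{-p-\alpha}\one.
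\]
On the other hand, $(C_1\tau_0-H_0)\one\ge\frac12\tau_0\one\ge cM^{-\alpha}\one$. Thus, for $C_2$ large, the vector $\psi=\tilde u+C_2M^{-p}\one$ satisfies $H_0\psi\le C_1\tau_0\psi$ and $cj^{-p}\le\psi_j\le Cj^{-p}$.

Put $\Psi_{\bj}=\psi_{j_1}$. Using Lemma \ref{lem:tau}(ii) in the other directions, we obtain $H\Psi\le C_1\tau\Psi$. By Lemma \ref{lem:tau}(iii), $|y|\le\Psi$ implies $|Xy|\le\tau^{-1}H\Psi\le C_1\Psi$. Hence $\|Xy\|_{(p)}\le C\|y\|_{(p)}$.

By \eqref{regime} and $p<1$, we have $\|Dy\|_\infty\le\Lambda M^{-p}\|y\|_{(p)}$. By \eqref{Aform},
\[
A-I+X=\imath(I-\tfrac\imath2D)^{-1}\big(\tfrac12D(I-X)-VD\big).
\]
Lemma \ref{lem:V} now gives the first estimate. The second follows because $\|\cdot\|_{(p)}\le M^p\|\cdot\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:left}
Assume \eqref{regime}. There are $\eta\in(0,\frac14]$ and integers $j_0,M_0$ with the following property. Let $M\ge M_0$, and let $v$ be the indicator vector of the layer $\{\bj:j_1=j_0\}$. For every complex $\lambda$ with $|\lambda|\le\eta$, there is a vector $w$ such that
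\begin{gather*}
\big\|\big((1-\lambda)I-X^\top\big)w\big\|_\infty\le CM^{b-\alpha},\qquad |w^\top v|\ge cM^{d-1},\\
\|w\|_1\le CM^{d+b-\alpha},\qquad \|w\|_2\le CM^{(d-1)/2}.
\end{gather*}
\end{lemma}

\begin{proof}
For complex $z$, define $u$ by $\sum_{j\ge1}u_jx^{j-1}=(1-x)^{-z-1}$. With $\mathrm B$ denoting the beta function, we have for $z$ near $s$
\begin{equation}\label{exact}
(H_\infty u)_j=\frac\beta\pi\,\mathrm B(j+1-s,\alpha-z),\qquad
(T_\infty u)_j=\frac{\sin\pi(s-z)}\pi\,\mathrm B(j+z-s,\alpha-z).
\end{equation}
The first formula follows from \eqref{moment}. For the second, first let $\operatorname{Re}z<-1$. Then $(T_\infty u)_j$ is the Fourier coefficient of index $j-1$ of $(1-\e^{\imath\theta})^{s-z-1}(1-\e^{-\imath\theta})^s$. By the binomial series and Gauss's summation formula, it equals
\[
\frac{(-1)^{j-1}\Gamma(\alpha-z)}{\Gamma(s-z-j+1)\Gamma(s+j)}.
\]
Both this expression and $(T_\infty u)_j$ are analytic in $\operatorname{Re}z<\alpha$, so they agree there. The reflection formula gives \eqref{exact}.

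Restrict $z$ to a small closed disc centered at $s$ on which $\frac12\le\operatorname{Re}z\le b$ and $|\sin\pi(s-z)|\le\beta/5$. All estimates below are uniform on this disc. The sequence $u$ has order $b$, because $\nabla^mu$ has generating function $(1-x)^{m-z-1}$. The function
\[
\lambda(z)=\frac{\sin\pi(s-z)}{\sin\pi(s-z)+\beta}
\]
is analytic, nonconstant, and zero at $s$. It therefore takes every value $\lambda$ with $|\lambda|\le\eta$, for some $\eta\in(0,\frac14]$. Choose $z$ accordingly. Both beta functions in \eqref{exact} equal $\Gamma(\alpha-z)j^{z-\alpha}(1+\Oh(1/j))$, so the leading terms of $(T_\infty-\lambda\tau_\infty)u$ cancel. We obtain
\begin{equation}\label{halfline}
|((T_\infty-\lambda\tau_\infty)u)_j|\le Cj^{-\alpha},\qquad |(\tau_\infty u)_j|\le Cj^{b-\alpha},
\end{equation}
and $|(\tau_\infty u)_j|\ge cj^{1/2-\alpha}$ for $j\ge C$.

Fix a nonzero $\varphi\ge0$ as in Lemma \ref{lem:cut}. Put $\Phi_{\bj}=\varphi_{j_2}\cdots\varphi_{j_d}$, with $\Phi=1$ if $d=1$, and let
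\[
U_{\bj}=\tilde u_{j_1}\Phi_{\bj},\qquad w^0=(\tau-\imath\mu^{-1}I)U,\qquad g_{\bj}=((T_\infty-\lambda\tau_\infty)u)_{j_1}\Phi_{\bj}.
\]
We have $\|U\|_\infty\le CM^b$ and $X^\top w^0=HU$. Lemma \ref{lem:cut} and \eqref{regime} give, entrywise,
\begin{equation}\label{wzero}
w^0_{\bj}=(\tau_\infty u)_{j_1}\Phi_{\bj}+\Oh(M^{b-\alpha}),\qquad
\big((1-\lambda)I-X^\top\big)w^0=g+\Oh(M^{b-\alpha}).
\end{equation}
By \eqref{tauone} and \eqref{halfline}, $|g|\le C\tau\one$. By Lemma \ref{lem:tau}, $|y|\le\tau\one$ implies $|X^\top y|\le H\one\le\frac12\tau\one$. Since $|1-\lambda|\ge\frac34$, the series
\[
w^1=\sum_{m\ge0}(1-\lambda)^{-m-1}(X^\top)^mg
\]
converges. Its sum satisfies $((1-\lambda)I-X^\top)w^1=g$ and $|w^1|\le C\tau\one$.

Set $w=w^0-w^1$. The first required estimate follows from \eqref{wzero}. Also $|w_{\bj}|\le C(j_1^{b-\alpha}+(\tau\one)_{\bj})$. Since $\frac12<\alpha-b<1<\alpha$, summation with \eqref{tauone} gives the bounds for $\|w\|_1$ and $\|w\|_2$. Finally, summing over the layer $j_1=j_0$ gives, for large $j_0$ and large $M\ge2j_0$,
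\[
|w^\top v|\ge M^{d-1}\big(cj_0^{1/2-\alpha}-Cj_0^{-\alpha}-CM^{b-\alpha}-CM^{-1}\big),
\]
with constants independent of $j_0$. We first choose $j_0$ large, and then $M_0$.
\end{proof}

\begin{theorem}\label{thm:stall}
Let $d\ge1$, $1<\alpha<2$ and $\omega=1$, and assume \eqref{regime}. There are $c_*>0$ and $M_*$, depending only on $d$, $\alpha$ and $\Lambda$, with the following property. For every $M\ge M_*$, there is a nonzero right-hand side for which left-preconditioned GMRES with zero initial guess satisfies
\[
\|r_k\|_2\ge c_*\|r_0\|_2\qquad\text{for all }k\le c_*\log M.
\]
If also $\nu\le1/(4C_d)$, then for every fixed relative tolerance $0<\varepsilon<c_*$, the largest iteration count over all right-hand sides has exact order $\log M$.
\end{theorem}

\begin{proof}
Take $v$ from Lemma \ref{lem:left} and the right-hand side $\widetilde Fv$. Then $r_0=v$, $\|v\|_2=M^{(d-1)/2}$ and $\|v\|_{(p)}\le C$. Let $\phi(x)=\sum_{l=0}^k\phi_lx^l$ be any complex polynomial with $\phi(0)=1$. Choose $\lambda$ maximizing $|\phi|$ on the circle $|\lambda|=\eta$. By Cauchy's estimates, $|\phi_l|\le\eta^{-l}|\phi(\lambda)|$; in particular, $|\phi(\lambda)|\ge1$. We have
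\[
\phi(A)v=\phi(\lambda)v+(A-\lambda I)y,\qquad y=\sum_{l=1}^k\phi_l\sum_{i=0}^{l-1}\lambda^{l-1-i}A^iv,
\]
and $\|y\|_{(p)}\le C^k|\phi(\lambda)|$ by Lemma \ref{lem:weight}.

Let $w$ be the vector of Lemma \ref{lem:left} for this $\lambda$, and put $\kappa=p-(1+b-\alpha)>0$. Write $A-\lambda I=((1-\lambda)I-X)+(A-I+X)$. Since $\|y\|_1\le CM^{d-p}\|y\|_{(p)}$, Lemmas \ref{lem:weight} and \ref{lem:left} give
\[
|w^\top(A-\lambda I)y|\le CM^{b-\alpha}\|y\|_1+CM^{-p}\|w\|_1\|y\|_{(p)}\le CM^{d-1-\kappa}\|y\|_{(p)}.
\]
Therefore
\[
|w^\top\phi(A)v|\ge|\phi(\lambda)|\,M^{d-1}\big(c-C^{k+1}M^{-\kappa}\big)\ge\tfrac c2M^{d-1},
\]
provided that $M\ge M_*$ and $k\le c_*\log M$, with $M_*$ large and $c_*$ small. Dividing by $\|w\|_2\le CM^{(d-1)/2}$, and decreasing $c_*$ if necessary, we get $\|\phi(A)v\|_2\ge c_*\|v\|_2$. By \eqref{minres}, this proves the first assertion. The matching upper bound is \eqref{count}.
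\end{proof}

\begin{remark}
The residual used in Theorem \ref{thm:stall} is concentrated on one grid layer near the boundary. The theorem therefore does not conflict with the experiments of \cite{CYZ}, which use smooth data. Nor does it conflict with estimates of the kind in \cite{LinNg}, where the left-preconditioned residual is bounded in terms of the initial residual of a two-sided preconditioned system.
\end{remark}

\section{Concluding remarks}\label{clu}

For $d\ge2$ and $\epsilon\ge\gamma M^{-\alpha}$, this paper determines the least rank in the decomposition of \cite{CYZ}, with its leading constant, and derives a bound for the number of outlying eigenvalues. For $\omega=1$ and small $\nu$, it gives a GMRES convergence factor independent of the mesh size and the fractional order in every dimension. Under the additional assumption \eqref{regime}, the worst-case iteration count at a small fixed tolerance has exact order $\log M$. The analysis is purely theoretical, and the constants $C$, $C_d$ and $c_*$ have not been evaluated numerically. We do not know whether $\ell^3$ in Theorem \ref{thm:outliers} can be replaced by $\ell^2$. The optimal rank for $d=1$, and a uniform convergence factor without the restriction on $\nu$, are not established here.

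\end{document}
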